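# Accuracy of large bearing formations: a barrier for leader-follower structures and a size-independent controller under reciprocal sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether relative velocities and bearings with errors of size $\delta$ can hold an arbitrarily large group of double-integrator agents in shape and scale. Accuracy is measured by the distortion, the largest relative position error of a pair of agents divided by their nominal distance. The main result is that no leader-follower structure keeps the distortion of order $\delta$. If the formation fills a disk of large diameter $m$ at unit spacing, every deterministic stabilizing law with acyclic information flow amplifies bearing errors by at least $c\sqrt{\log m/\log\log m}$, however exciting the desired motion is. On a rotating square lattice, two neighbors per follower achieve $O(\log m)$, which is optimal among linearizable laws on any graph. The barrier disappears under reciprocal sensing. If all sensed bearings are uniformly persistently exciting, a nonsmooth law without communication has amplification proportional to the stretch of the graph, which is optimal. Consequently any pattern, suitably rotated, can be held without collisions and with distortion $O(\delta)$, using a bounded number of bearings per agent. The positive results are local, and their size-independent form assumes exact relative velocities and no force disturbances.

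## 1 Introduction

Bearing-based formation control is attractive for large groups because a camera is enough to measure a bearing. Its classical foundation is bearing rigidity, which fixes a static pattern up to translation and scale (Zhao and Zelazo, 2016; Trinh et al., 2019). Tang et al. (2021) showed that persistence of excitation (PE) of the desired bearings can replace rigidity. Their law stabilizes both shape and scale on any leader-follower structure, even with one neighbor per follower. Undirected graphs are treated in Tang et al. (2020), and Bouazza et al. (2026) obtain prescribed convergence rates on leader-follower structures. These results concern a fixed group with exact measurements. The leader-follower ones proceed by a cascade argument, whose constants accumulate along the graph, and they assume that no collision occurs. They leave open whether a sensor of given quality can hold a large formation together.

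The effect of size has been studied mainly with relative position measurements. Seiler et al. (2004) treat linear vehicle strings, and Farnam and Sarlette (2018) treat nonlinear homogeneous strings under force disturbances. Bamieh et al. (2012) and Lin (2016) give scaling laws for linear feedback on undirected and directed lattices with random noise. Tegling et al. (2019) show that a leader limits the convergence rate of linear consensus on graphs of bounded degree. Each of these works restricts the graph or the form of the controller.

Here both are left free. Agents may sense any number of neighbors at any range. We study the factor by which bounded bearing errors are amplified into errors between *all* pairs of agents, since agents that do not sense each other can still collide. The contributions are the following.

*i)* For a formation that fills a disk of diameter $m$, this factor is at least $c\sqrt{\log m/\log\log m}$ on every acyclic graph. The bound holds for every deterministic law whose information flow follows the graph (Theorem 1).

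*ii)* On a square lattice in persistently exciting affine motion, the law of Tang et al. (2021) achieves $O(\log m)$ on a suitable graph with at most two neighbors per follower (Theorem 3). No linearizable law has a better order on any graph (Theorem 2).

*iii)* With reciprocal sensing, PE on every edge and exact relative velocities, an explicit nonsmooth law achieves the optimal factor up to a constant (Theorem 4). On suitable graphs, neither this factor nor the admissible initial and bearing errors depend on the number of agents.

The exact order for leader-follower structures, between the bounds in *i)* and *ii)*, is not determined.

Several ideas come from other fields. Hiding errors at successive scales, and limiting local errors by discrete correction speeds, both appear in gradient clock synchronization (Fan and Lynch, 2006; Lenzen et al., 2010). Handling an arbitrary ordering of the plane by a random line is the method of Hajiaghayi et al. (2006) and Kravaris (2024) for the universal traveling salesman problem. The gaps used below are relatives of their backtracks. Theorem 2 rests on the classical fact that gradient fields are not complemented in the supremum norm (Kislyakov, 1975; Naor and Schechtman, 2007). Theorem 3 uses the hierarchical basis of finite element theory (Yserentant, 1986).

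Section 2 fixes notation, and Section 3 defines distortion and amplification. Section 4 proves the lower bounds, and Section 5 presents the two control designs. Section 6 compares the results on a lattice, and Section 7 concludes. Three technical lemmas are proved in the appendix.

## 2 Preliminaries

For a unit vector $g\in\mathbb S^2$, let $\pi_g:=I-gg^\top$. We use the elementary inequalities
$$\|\pi_g-\pi_{g'}\|\le\|g-g'\|,\qquad \Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.\tag{1}$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 4. In Section 5 they depend only on the excitation level $\mu$ defined below.

### 2.1 Patterns and graphs

A *pattern* is a set of points $q_1,\dots,q_n\in\mathbb R^3$, $n\ge2$, with $d_{ij}:=\|q_i-q_j\|\ge1$ for $i\neq j$. It *fills a disk of diameter $m$* if every point of some planar disk of that diameter is within distance $1$ of some $q_i$. An example is the lattice
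$$\Lambda_m:=\{0,\dots,m\}^2\times\{0\},$$
for which $m\ge8$ is always a power of two. For a family $x=(x_i)$ of scalars or vectors, put
$$\operatorname{Lip}(x):=\max_{i\ne j}\|x_i-x_j\|/d_{ij}.$$

In the sensing graph $\mathcal G=(\mathcal V,\mathcal E)$, an edge $(i,j)$ means that $i$ senses $j$, and $\mathcal N_i$ is the set of such $j$. The graph is assumed connected when directions are ignored. It is *reciprocal* if $(i,j)\in\mathcal E$ implies $(j,i)\in\mathcal E$. It has a *leader-follower structure* if it is acyclic and some vertex is reachable from all others (Tang et al., 2021).

Let $\operatorname{dist}(i,j)$ be the length of a shortest path, with directions ignored and with edge lengths $d_{ij}$. The *stretch* and the *diameter* of $\mathcal G$ are
$$\sigma:=\max_{i\ne j}\operatorname{dist}(i,j)/d_{ij},\qquad L:=\big\lceil\max_{i,j}\operatorname{dist}(i,j)\big\rceil .$$

### 2.2 Persistence of excitation

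The excitation window is taken as the unit of time.

**Definition 1.** A direction $g(t)\in\mathbb S^2$ is *$\mu$-PE*, with $0<\mu<1$, if $\int_t^{t+1}\pi_{g(s)}\,ds\ge\mu I$ for all $t\ge0$.

## 3 Distortion and amplification

The agents obey $\dot p_i=v_i$, $\dot v_i=u_i$, and share an orientation and a clock. Write $p_{ij}=p_j-p_i$, $v_{ij}=v_j-v_i$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. Stars denote desired values, and $e_i:=p_i-p_i^*$. The next two assumptions are in force throughout.

**Assumption 1.** The desired trajectories are twice continuously differentiable, and $d_{ij}\le\|p_{ij}^*(t)\|\le2d_{ij}$ for all pairs and all $t$.

**Assumption 2.** For $j\in\mathcal N_i$, agent $i$ measures $v_{ij}$ and a unit vector $\hat g_{ij}$ with $\|\hat g_{ij}-g_{ij}\|\le\delta$. The bearing error is otherwise an arbitrary measurable signal.

The *distortion* and the *initial error* are
$$D(t):=\operatorname{Lip}(e(t)),\qquad \epsilon:=D(0)+\max_{i,j}\|\dot e_i(0)-\dot e_j(0)\|.$$
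If $D\le1/2$, then $\|p_{ij}\|\ge d_{ij}/2$ for all pairs, so there is no collision.

A *control law* is any deterministic causal rule that computes $u_i$ from the measurements of agent $i$ and of all agents reachable from $i$ in $\mathcal G$. It may be nonlinear, discontinuous and dynamic, and it may depend on the whole graph and desired motion. As long as the bearings are defined, solutions are assumed to exist and be unique, both for the group and for any subgroup that senses no outside agent. A law is *communication-free* if each agent uses only its own measurements.

**Definition 2.** A control law has *amplification at most $\Gamma$* if there are $M,\lambda,\epsilon_0>0$ such that
$$D(t)\le Me^{-\lambda t}\epsilon+\Gamma\delta\qquad\text{for all }t\ge0\text{, whenever }\epsilon,\delta\le\epsilon_0.\tag{2}$$

The numbers $M,\lambda,\epsilon_0$ may depend on the formation in any way.

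**Problem 1.** Determine which sensing structures allow an amplification that stays bounded as the formation grows.

The lower bounds use the following experiments. Equip antisymmetric real arrays $y=(y_{ij})$ with the norm $\|y\|:=\max_{i\neq j}|y_{ij}|/d_{ij}$. For $x\in\mathbb R^n$, put $(\nabla x)_{ij}:=x_j-x_i$. Fix a unit vector $\zeta$. In the *experiment* $(x,y)$, the agents start with $e_i(0)=x_i\zeta$ and $\dot e_i(0)=0$, and $\hat g_{ij}$ is the direction of
$$p_{ij}+(y-\nabla x)_{ij}\,\zeta .\tag{3}$$

**Lemma 1.** *Let $\|y-\nabla x\|\le1/4$. As long as $D\le1/2$, the bearing errors in the experiment $(x,y)$ are at most $4\|y-\nabla x\|$, and*
$$\operatorname{Lip}\big(x+U^t(y)\big)\le D(t),\tag{4}$$
*where $U_i^t(y):=\zeta^\top(e_i(t)-e_i(0))$ does not depend on $x$. If $\mathcal N_i\subseteq\{1,\dots,i-1\}$ for all $i$, then $U_i^t(y)$ depends only on the entries $y_{jk}$ with $j,k\le i$.*

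**Proof.** The error bound follows from (1). Put $h_i=e_i-e_i(0)$. Then $\ddot h_i=u_i-u_i^*$ with zero initial data. The vector (3) equals $p_{ij}^*+h_j-h_i+y_{ij}\zeta$, and $v_{ij}=v_{ij}^*+\dot h_j-\dot h_i$. The closed loop for $h$ therefore involves $y$ but not $x$. In the acyclic case, $h_1,\dots,h_i$ form a closed subsystem. Finally, $x_i+U_i^t(y)=\zeta^\top e_i(t)$, which gives (4). ∎

## 4 Limits on the accuracy of large formations

### 4.1 Leader-follower structures

**Theorem 1.** *There are absolute constants $c,m_0>0$ with the following property. If the pattern fills a disk of diameter $m\ge m_0$, the graph is acyclic, and a control law has amplification at most $\Gamma$, then*
$$\Gamma\ge c\sqrt{\frac{\log m}{\log\log m}}.$$
*The same bound holds if (2) is replaced by a weaker hypothesis: for one value $\delta\in(0,1]$, all solutions with $\epsilon\le\delta\log m$ satisfy $D(t)<1/2$ for all $t$ and $\limsup_{t\to\infty}D(t)\le\Gamma\delta$.*

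The mechanism is as follows. Two agents that precede everyone between them cannot use the measurements made in between, so an error can be hidden from them. The agents in between must then absorb that error. We show that, for any ordering, this happens at many nested scales along some line.

Given an oriented line $\mathcal L$, let $s_i$ be the coordinate of the projection of $q_i$ on $\mathcal L$, and let $r_i$ be the distance from $q_i$ to $\mathcal L$. Fix $\beta\in(0,1/24]$.

**Definition 3.** A *gap of scale $\ell$* is an interval $J=[s_a,s_b]$ of $\mathcal L$, together with its end agents $a,b$, such that:

1. $r_a,r_b\le3\beta\ell$;
2. every agent $i$ with $s_a<s_i<s_b$ and $r_i\le\beta\ell$ satisfies $i>\max(a,b)$;
3. $\ell\le s_b-s_a\le2\ell$.

We write $\ell_J=\ell$ and $n_J=\max(a,b)$.

**Proof of Theorem 1.** Estimate (2) implies the weaker hypothesis for small $\delta$, so we assume the latter. Number the agents so that $\mathcal N_i\subseteq\{1,\dots,i-1\}$. Set
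$$K=4\Gamma+1,\quad \beta=\frac1{24K},\quad \ell_k=\frac m{16}\Big(\frac\beta2\Big)^{k-1},\quad N=\Big\lfloor\frac{\log(m/8)}{\log(48K)}\Big\rfloor .$$
Then $\beta\ell_k\ge1$ for $k\le N$, and $N\le\log m$. It suffices to prove $N\le CK^2$. Indeed, this gives $\log(m/8)\le CK^2\log(48K)$, which implies the theorem for large $m$.

*Step 1: nested gaps.* Lemma 2 in the appendix provides a line and, for each $k\le N$, disjoint gaps of scale $\ell_k$ on it. They lie in the disk and satisfy
$$\sum_J\ell_J\ge\Big(\frac{N\beta}{2304}-\frac1{16}\Big)m.\tag{5}$$
Discard every gap $J'$ that comes within distance $\ell_{J'}$ of an endpoint of a gap of larger scale. One endpoint eliminates at most four gaps of each smaller scale. A gap of scale $\ell_k$ therefore eliminates gaps whose scales sum to at most $16\ell_{k+1}\le\ell_k/2$. The remaining family $\mathcal J$ retains at least half of the sum in (5).

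Two members of $\mathcal J$ are either disjoint or nested. Let $J^-$ be the smallest member that strictly contains $J$, and call $J$ a child of $J^-$. For maximal $J$, put $J^-=\varnothing$ and $n_\varnothing=0$.

For $J=[s_a,s_b]\in\mathcal J$, define
$$\phi_i^J:=\max(0,\ \ell_J-\|q_i-q_b\|).$$
Then $\operatorname{Lip}(\phi^J)\le1$, $\phi_a^J=0$ and $\phi_b^J=\ell_J$. Suppose that $J^-\ne\varnothing$ and $\phi_i^J\ne0$. Then $s_i$ is interior to $J^-$, because $J$ was not discarded. Moreover $r_i\le2\ell_J\le\beta\ell_{J^-}$. Property 2 of the gap $J^-$ gives $i>n_{J^-}$. Thus, for every $J\in\mathcal J$,
$$\phi_i^J=0\ \text{ for all }i\le n_{J^-},\qquad\text{and hence }n_J>n_{J^-}.\tag{6}$$

*Step 2: one experiment per gap.* Start from $x^\varnothing=0$, $y^\varnothing=0$, and define
$$x^J=x^{J^-}+\phi^J,\qquad y_{ij}^J=\begin{cases}y_{ij}^{J^-},&\max(i,j)\le n_J,\\ (\nabla x^J)_{ij},&\max(i,j)>n_J.\end{cases}$$
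By (6), the entry $(y^J-\nabla x^J)_{ij}$ equals

- $(y^{J^-}-\nabla x^{J^-})_{ij}$ if $\max(i,j)\le n_{J^-}$;
- $-(\nabla\phi^J)_{ij}$ if $n_{J^-}<\max(i,j)\le n_J$;
- zero otherwise.

Each measurement thus carries at most one of the hidden errors. By induction, $\|y^J-\nabla x^J\|\le1$ and $\operatorname{Lip}(x^J)\le N$.

Run the experiments $(\eta x^J,\eta y^J)$, $J\in\mathcal J\cup\{\varnothing\}$, with $\eta=\delta/4$. Their initial errors are at most $\delta\log m$. By Lemma 1, their bearing errors are at most $\delta$ until $D$ reaches $1/2$. By causality and the hypothesis, $D$ never does so. There are finitely many experiments, so at some common time $t$ they all satisfy $D(t)\le\Gamma\delta+\eta=K\eta$. By (4), the vectors
$$E^J:=x^J+\eta^{-1}U^t(\eta y^J)$$
satisfy $\operatorname{Lip}(E^J)\le K$. The arrays $y^J$ and $y^{J^-}$ agree on all indices up to $n_J$. Lemma 1 then gives, for the end agents of $J$,
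$$E_b^J-E_a^J=E_b^{J^-}-E_a^{J^-}+\ell_J.\tag{7}$$

*Step 3: the hidden errors add up.* Extend each $E^J$ to a $K$-Lipschitz function on $\mathbb R^3$ by $q\mapsto\min_i(E_i^J+K\|q-q_i\|)$. For an interval $[s,s']$ of $\mathcal L$, put
$$\Theta(E,[s,s']):=K(s'-s)-\big(E(s')-E(s)\big).$$
This quantity is additive in the interval and lies between $0$ and $2K(s'-s)$.

Moving the four evaluations in (7) onto $\mathcal L$ changes them by at most $12K\beta\ell_J=\ell_J/2$ in total. Hence
$$\Theta(E^{J^-},J)\ge\frac{\ell_J}2+\Theta(E^J,J)\ge\frac{\ell_J}2+\sum_{J'\text{ child of }J}\Theta(E^J,J').$$
Iterate this inequality and sum over the maximal gaps, whose total length is at most $m$. The result is
$$\frac12\sum_{J\in\mathcal J}\ell_J\le2Km.$$
The left side of (5) is therefore at most $8Km$. Since $\beta=1/(24K)$, this gives $N\le CK^2$. ∎

**Remark 1.** The proof is unchanged if agent $i$ receives the entire vectors (3) for all pairs among $1,\dots,i$, together with the velocities of these agents. Range sensors with relative error of order $\delta$ therefore do not remove the barrier.

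### 4.2 Linearizable laws

Call a law *linearizable* if $U^t$ is differentiable at $y=0$ for every $t$. This covers laws given by differential equations that are continuously differentiable in the measurements and internal states. Examples are those of Tang et al. (2021) and Bouazza et al. (2026).

**Theorem 2.** *Let the pattern be $\Lambda_m$ and let the graph be arbitrary. If a linearizable law has amplification at most $\Gamma$, then*
$$1+4\Gamma\ge\tfrac1{13}\log(m/4).$$

**Proof.** By (2), $\nabla U^t(0)=0$. Let $A_t$ be the derivative of $y\mapsto\nabla U^t(y)$ at $0$. Apply (2) and Lemma 1 to the experiment $(\eta x,\eta y)$, and let $\eta\to0$. This gives
$$\|\nabla x+A_ty\|\le Me^{-\lambda t}\operatorname{Lip}(x)+4\Gamma\|y-\nabla x\|.$$
In particular $\|A_t\|\le4\Gamma$. Let $A$ be a limit point as $t\to\infty$, and put $B=I+A$. Then $\|B\|\le1+4\Gamma$ and $B\nabla x=0$ for all $x$. Moreover $By-y$ is always a gradient, so $By$ and $y$ have the same sum around every closed polygon.

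For a unit cell $S$ and a lattice point $o$, let $y_{ij}^{S,o}$ be the signed area of the intersection of $S$ with the oriented triangle $(o,q_i,q_j)$. The sum of this array around a closed polygon is the integral over $S$ of the polygon's winding number. That sum does not depend on $o$, so changing $o$ changes $y^{S,o}$ by a gradient. Thus $\theta^S:=By^{S,o}$ is independent of $o$. Its sum is $1$ around any polygon that winds once around $S$.

For each unit lattice edge $f$, choose an endpoint $o_f$ and put $w(S,f)=1/\max_{z\in S}\|z-o_f\|$. For any choice of signs, the array $y=\sum_S\pm w(S,f)\,y^{S,o_f}$ satisfies
$$|y_{ij}|\le\int_{\text{triangle }(o_f,q_i,q_j)}\frac{dz}{\|z-o_f\|}\le d_{ij}.$$
Indeed, in polar coordinates $(\varrho,\varphi)$ about $o_f$, the integral equals $\int\varrho\,|d\varphi|$ along the segment $[q_i,q_j]$. Choosing the signs of the numbers $\theta_f^S$ and evaluating $By$ on $f$, we obtain
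$$\sum_Sw(S,f)\,|\theta_f^S|\le1+4\Gamma.\tag{8}$$

Now take one of the $m^2/4$ cells $S$ at distance at least $m/4$ from the boundary. The concentric squares of side $2k+1$, $0\le k\le m/4$, have disjoint boundaries. On the $k$th boundary, $\sum_f|\theta_f^S|\ge1$ and $w(S,f)\ge1/(\sqrt2(k+1))$. Therefore
$$\sum_fw(S,f)\,|\theta_f^S|\ge\frac{\log(m/4)}{\sqrt2}.$$
Sum this over the $m^2/4$ cells, and compare with the sum of (8) over the $2m(m+1)\le9m^2/4$ edges. ∎

### 4.3 Sparse graphs and lack of excitation

**Proposition 1.** *Let a control law on an arbitrary graph have amplification at most $\Gamma$.*

1. *Always $\Gamma\ge\sigma/4$.*
2. *On $\Lambda_m$, a leader-follower structure with one neighbor per follower has $\Gamma\ge m/8$.*
3. *Suppose that $d_{ab}=1$ and $r\ge1$. If $p_{ij}^*(t)\equiv q_j-q_i$ on every edge with an endpoint within distance $r$ of $q_a$, then $\Gamma\ge\frac14\log r$.*

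**Proof.** Suppose that constant vectors $x_i\in\mathbb R^3$ satisfy
$$\|\pi_{g_{ij}^*(t)}(x_j-x_i)\|\le d_{ij}\qquad\text{for all }(i,j)\in\mathcal E,\ t\ge0.\tag{9}$$
Start from $e(0)=\eta x$, $\dot e(0)=0$, and report $\hat g_{ij}=g_{ij}^*$. The measurements and inputs are those of the run with $\epsilon=\delta=0$, in which $D\equiv0$. Hence $e_j-e_i\equiv\eta(x_j-x_i)$. For small $\eta$, the bearing errors are at most $4\eta$ by (1) and (9). It follows that $\Gamma\ge\operatorname{Lip}(x)/4$.

For item 1, take $x_i=\operatorname{dist}(a,i)\,\zeta$, where $a$ belongs to a pair that attains the stretch.

For item 2, the graph is a tree. It has a vertex $o$ whose removal leaves components with at most $n/2$ vertices each. The lattice points at maximum-norm distance at least $m/4$ from $o$ number more than $n/2$, and they are connected by unit steps. Two adjacent ones therefore lie in different components. The tree path between them passes through $o$, so $\sigma\ge m/2$.

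For item 3, place the origin at $q_a$. Put $x_a=0$, and otherwise $x_i=\psi_iq_i$ with $\psi_i=\max(0,\log(r/\|q_i\|))$. If $0<\|q_i\|\le\|q_j\|$, then
$$\|x_j-x_i-\psi_j(q_j-q_i)\|=|\psi_j-\psi_i|\,\|q_i\|\le\|q_i\|\log\frac{\|q_j\|}{\|q_i\|}\le d_{ij}.$$
For $i=a$ the left side is zero. Since $x$ vanishes outside the ball of radius $r$, (9) holds. Finally $\|x_b-x_a\|=\log r$. ∎

Item 3 shows that excitation confined to a few edges, although it can fix the scale, does not give size-independent accuracy.

## 5 Bearing formation control

Both designs in this section need excitation on every edge.

**Assumption 3.** For every $(i,j)\in\mathcal E$, the desired bearing $g_{ij}^*$ is $\mu$-PE.

### 5.1 A leader-follower structure with logarithmic amplification

Let $m=2^N$. The *bisection graph* on $\Lambda_m$ is defined as follows. The leader, agent 1, is at the origin. The other three corners have level $N$ and sense the leader. Any other point $q$ has level $l$, the largest integer such that $2^l$ divides its coordinates. It senses the two points $q\pm2^ls$, where $s\in\{0,1\}^2\times\{0\}$ is $q/2^l$ reduced modulo 2. Each such follower is the midpoint of its two neighbors, and the graph is acyclic. We write $l_i$ for the level of agent $i$.

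The leader applies $u_1=u_1^*$. The followers apply the law of Tang et al. (2021), with gains chosen as
$$u_i=u_i^*+\frac2{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\big(v_{ij}-v_{ij}^*-\gamma\,\pi_{\hat g_{ij}}p_{ij}^*\big),\qquad\gamma=\frac{\gamma_0}m.\tag{10}$$

**Theorem 3.** *Consider the bisection graph under Assumptions 1–3, with an affine desired motion $p_i^*(t)=p_1^*(t)+A(t)q_i$. There are $\gamma_0,c,C>0$, depending only on $\mu$, such that if $(\epsilon+\delta)\log m\le c$, then (10) gives*
$$D(t)\le C\log m\,\big(e^{-ct/m}\epsilon+\delta\big)\le\tfrac12\qquad\text{for all }t\ge0.$$

**Proof.** Since $\ddot e_1=0$, we may subtract $e_1$ from all errors and assume $e_1\equiv0$. Let $\bar e_i$ be the average of $e_j$ over $\mathcal N_i$, and put $z_i=e_i-\bar e_i$.

Interpolate $e$ piecewise affinely on the nested triangulations of mesh $2^l$ with diagonals in direction $(1,1)$. The interpolants of mesh $2^l$ and $2^{l+1}$ differ by $z_i$ at the vertices of level $l$, and they agree at the coarser vertices. The coarsest interpolant has the values $z_i$ at the three follower corners. Adding Lipschitz constants gives
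$$D\le C(N+1)\max_i2^{-l_i}\|z_i\|.\tag{11}$$

The closed loop is
$$\ddot e_i=-2\dot z_i+2\gamma f_i,\qquad f_i=-\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\pi_{\hat g_{ij}}p_{ij}^*.$$
The projection $\pi_i:=\pi_{g_{ij}^*}$ is the same for all $j\in\mathcal N_i$. We claim that, when $D\le1/2$,
$$\|f_i+\pi_iz_i\|\le C\big(D\|z_i\|+2^{l_i}\delta\big).\tag{12}$$
The bearing errors contribute the last term, so suppose that $\delta=0$. Put $r=p_{ij}^*$ and $H(w)=\pi_{w/\|w\|}r$. Then $H$ is even, $H(r)=0$ and $H'(r)=-\pi_i$. On the ball $\|w-r\|\le D\|r\|$ we have $\|H'(w)+\pi_i\|\le CD$.

With one neighbor, $f_i=H(r)-H(r-z_i)$. With two neighbors $j,k$, we have $p_{ik}^*=-r$, so
$$f_i=\tfrac12\big(H(-p_{ik})-H(p_{ij})\big),\qquad -p_{ik}-p_{ij}=2z_i.$$
In both cases the arguments of $H$ lie in that ball. Integrating $H'$ along the segment between them proves (12).

Let $\lambda=\gamma\mu/8$ and $\rho(t)=\epsilon e^{-\lambda t}+\delta$. We may assume $\rho>0$. Let $\gamma_0,D_0\le1/2$ be constants to be chosen, and work on a compact interval $[0,t_1]$ on which $D\le D_0$. Let $Z\ge1$ be the least number such that $\|z_i\|\le Z2^{l_i}\rho$ on this interval for all followers. By (12), $\|f_i\|\le CZ2^{l_i}\rho$.

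The velocity errors satisfy $\ddot e_i=-2(\dot e_i-\dot{\bar e}_i-\gamma f_i)$, and $\dot\rho\ge-\lambda\rho$. By comparison, $\|\dot e_i\|\le V_{l_i}\rho$, where
$$V_{N+1}=1,\qquad V_l=\frac{V_{l+1}+C\gamma Z2^l}{1-\lambda/2}.$$
Since $\lambda(N+1)\le1$ and $\gamma2^N=\gamma_0$, all the $V_l$ are at most $C(1+\gamma_0Z)$.

Finally, $\xi_i:=z_i+\dot e_i/2$ satisfies $\dot\xi_i=\gamma f_i$. Therefore
$$\|\dot\xi_i+\gamma\pi_i\xi_i\|\le C\gamma2^{l_i}\big(1+(D_0+\gamma_0)Z\big)\rho,\qquad\|\xi_i(0)\|\le C2^{l_i}\epsilon.$$
Lemma 3 in the appendix, together with $z_i=\xi_i-\dot e_i/2$, yields $Z\le C+C(D_0+\gamma_0)Z$. For small $D_0$ and $\gamma_0$ this gives $Z\le C$.

By (11), $D\le C\rho\log m$ on $[0,t_1]$. If $(\epsilon+\delta)\log m$ is small enough, this is strictly less than $D_0$. By continuity, the estimate holds for all time. ∎

### 5.2 Size-independent accuracy under reciprocal sensing

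For this design we also allow force disturbances and velocity errors. Let $\dot v_i=u_i+w_i$, and let agent $i$ measure $\hat v_{ij}$, with
$$\|w_i\|\le\nu,\qquad\|\hat v_{ij}-v_{ij}\|\le\nu.$$
The setting of Section 3 is $\nu=0$.

Agent $i$ estimates $e_j-e_i$ for each neighbor with a standard bearing observer (Le Bras et al., 2017):
$$\dot{\hat e}_{ij}=\hat v_{ij}-v_{ij}^*-\pi_{\hat g_{ij}}(p_{ij}^*+\hat e_{ij}),\qquad\hat e_{ij}(0)=0.\tag{13}$$
For $s>0$, let $Q(s)$ be the largest number $2^h$, $h\in\mathbb Z$, that does not exceed $s$. For $s\le0$, let $Q(s)=0$. At each integer time $k$, agent $i$ computes, coordinate by coordinate,
$$a_i(k)=\frac18\,Q\Big(\max_{j\in\mathcal N_i}\frac{-\hat e_{ij}(k)}{d_{ij}}\Big),\qquad b_i(k)=\min\Big(0,\ \min_{j\in\mathcal N_i}(\hat v_{ij}-v_{ij}^*)(k)\Big).\tag{14}$$
It then applies
$$u_i(k+s)=u_i^*(k+s)+(4-6s)\,b_i(k)-(6-12s)\,a_i(k),\qquad0\le s<1.\tag{15}$$

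This law is communication-free and uses no knowledge of $n$, $L$, $\mu$ or $\delta$. The plateaus of $Q$ are what stops errors from accumulating. Neighbors whose estimates fall on the same plateau take exactly the same step, whatever their measurement errors.

**Theorem 4.** *Let the graph be reciprocal, let Assumptions 1 and 3 hold, and let the errors be bounded by $\delta$ and $\nu$ as above. There are $c,C>0$, depending only on $\mu$, such that if $\sigma(\epsilon+\delta+L\nu)\le c$, then (13)–(15) give*
$$D(t)\le C\sigma\big(e^{-ct/L}\epsilon+\delta+L\nu\big)\le\tfrac12\qquad\text{for all }t\ge0.$$
*In particular, the best amplification achievable on $\mathcal G$ lies between $\sigma/4$ and $C\sigma$.*

**Proof.** Work on an interval $[0,t_1]$ on which $D\le\mu/8$, and assume $\delta\le\mu/4$.

*Observer.* By (1), $\|\hat g_{ij}-g_{ij}^*\|\le\mu/2$. Thus $\hat g_{ij}$, continued by $g_{ij}^*$ after $t_1$, is $\mu/2$-PE. The error $\xi=\hat e_{ij}-(e_j-e_i)$ satisfies
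$$\|\dot\xi+\pi_{\hat g_{ij}}\xi\|\le\nu+\|\pi_{\hat g_{ij}}p_{ij}\|\le\nu+3d_{ij}\delta.$$
Lemma 3 gives
$$\|\hat e_{ij}-(e_j-e_i)\|\le Cd_{ij}\big(e^{-\mu t/8}\epsilon+\delta+\nu\big).\tag{16}$$

*Velocities.* From now on fix one coordinate. Integrating (15) gives
$$\Big|\dot e_i(k+1)-\min_{j\in\mathcal N_i\cup\{i\}}\dot e_j(k)\Big|\le2\nu,\tag{17}$$
$$\big|e_i(k+1)-e_i(k)-\dot e_i(k+1)+a_i(k)\big|\le\nu.\tag{18}$$
By (17), $\dot e_i(k+l)$ is within $2l\nu$ of the minimum of $\dot e_j(k)$ over the agents $j$ at most $l$ edges from $i$. Any two agents are at most $L$ edges apart. Hence the spread $\omega(k):=\max_{i,j}|\dot e_i(k)-\dot e_j(k)|$ satisfies
$$\omega(k)\le\epsilon+4L\nu\quad(k<L),\qquad\omega(k)\le4L\nu\quad(k\ge L).\tag{19}$$

*Positions.* Divide time into epochs of length $\tau=103L$. In the epoch starting at $k_0=h\tau$, write $e_i(k)=x_i(k)+B_i(k)$, where
$$x_i(k)=e_i(k_0)-\sum_{l=k_0}^{k-1}a_i(l).$$
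By (18), $B_i(k)$ is within $\tau\nu$ of $\sum_{l=k_0+1}^k\dot e_i(l)$. For an edge $(i,j)$, (17) gives $\dot e_i(l)\le\dot e_j(l-1)+2\nu$. The difference of the two sums therefore telescopes:
$$B_i(k)-B_j(k)\le\dot e_j(k_0)-\dot e_j(k)+4\tau\nu\le\omega(k_0)+6\tau\nu.$$
By reciprocity, the same bound holds for $|B_i-B_j|$.

Together with (16) and (19), this shows that $x$ obeys the recursion of Lemma 4 in the appendix during the epoch, with error level
$$\eta_h=C\big(e^{-\mu h}\epsilon+\delta+L\nu\big).$$
We may choose $C$ so that $\eta_h$ also bounds $|B_i-B_j|$ on edges.

Let $G_e(t)=\max_{(i,j)\in\mathcal E}|e_i(t)-e_j(t)|/d_{ij}$. Lemma 4 gives $G_e(k)\le2G_e(k_0)+97\eta_h$ throughout the epoch, and
$$G_e(k_0+\tau)\le\tfrac56G_e(k_0)+41\eta_h.$$
Iterating over the epochs,
$$G_e(k)\le C\big(e^{-ck/L}\epsilon+\delta+L\nu\big).\tag{20}$$
By (14), (16) and (19), the quantities $a_i(k)$, $|b_i(k)|$ and $\omega(k)$ obey the same bound. Integrating (15) then extends (20) to the times between samples.

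Summing along shortest paths and over the three coordinates gives the stated bound on $D$. For small $c$ it is strictly less than $\mu/8$, so by continuity it holds for all time. The lower bound $\sigma/4$ is Proposition 1. ∎

**Corollary 1.** *There are absolute constants $\Delta,c,C$ with the following property. Every pattern in $\mathbb R^3$ admits a reciprocal graph of degree at most $\Delta$, and a rigidly rotating desired motion, such that if $\nu=0$ and $\epsilon+\delta\le c$, then (13)–(15) give*
$$D(t)\le C\big(e^{-ct/L}\epsilon+\delta\big)\quad\text{and}\quad\|p_{ij}(t)\|\ge d_{ij}/2\quad\text{for all pairs and all }t.$$

**Proof.** Every finite subset of $\mathbb R^3$ carries a graph of stretch at most 2 whose degree is bounded by an absolute constant (Narasimhan and Smid, 2007). Take $p_i^*(t)=R(t)q_i$ with $R(t)=R_3(2\pi t)R_1(2\pi t)$, where $R_k$ is the rotation about the $k$th axis.

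Suppose that $\int_0^1\|\pi_{R(t)g}w\|^2dt=0$ for unit vectors $g,w$. Then $R(t)g$ is constant, so $R_1(s)g=R_3(-s)g$ for all $s$. Comparing first and third coordinates forces $g=0$, a contradiction. By compactness and periodicity, Assumption 3 holds with an absolute $\mu$. Theorem 4 now applies. ∎

**Remark 2.** Only shape and scale are controlled, so the formation may drift as a whole under persistent errors. The coefficient of $\nu$ in Theorem 4 grows with the diameter. For force disturbances on strings with homogeneous sampled controllers, such growth is unavoidable (Farnam and Sarlette, 2018).

## 6 Example: a rotating lattice

Let $\Lambda_m$ make one turn per unit time about its normal. Every desired bearing is then $\frac12$-PE, and every leader-follower structure is relaxed bearing rigid in the sense of Tang et al. (2021). Stability theory does not distinguish between these structures, but their accuracy differs. For large $m$:

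| Sensing graph | Control laws | Best amplification |
|---|---|---|
| One neighbor per follower | All | At least $m/8$ |
| Leader-follower | All | Between $c\sqrt{\log m/\log\log m}$ and $C\log m$ |
| Leader-follower, or arbitrary | Linearizable | $\Theta(\log m)$ |
| Reciprocal, four nearest neighbors | All | $\Theta(1)$ |

The last row does not require the high speeds of a large rotating body. For $q_i=(a,b,0)$, take
$$p_i^*(t)=\tfrac32q_i+\tfrac14(-1)^{a+b}(0,0,\sin2\pi t).$$
This motion has bounded speeds and accelerations. It satisfies Assumptions 1 and 3 on the nearest-neighbor graph, with $\sigma=\sqrt2$ and $\mu$ independent of $m$.

## 7 Conclusion

Persistence of excitation makes every leader-follower structure stabilizable, but no such structure holds a growing planar formation with bounded amplification of bearing errors. On a lattice, bounded amplification requires cycles in the information flow, excitation throughout the formation, and a law that is not linearizable. A reciprocal graph of bounded stretch, uniform excitation on every edge and a staircase feedback are together sufficient. They also exclude collisions for initial errors below a size-independent threshold.

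The lower bound of Theorem 1 is asymptotic, and its constant has not been optimized. The exact order for nonsmooth laws on acyclic graphs is left open. Occlusions and large initial errors have not been treated.

## References

Bamieh, B., Jovanović, M. R., Mitra, P. and Patterson, S. (2012). Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automat. Control* 57.

Bouazza, T., Tang, Z., Berkane, S. and Hamel, T. (2026). Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation. arXiv:2609.19106.

Fan, R. and Lynch, N. (2006). Gradient clock synchronization. *Distributed Computing* 18.

Farnam, A. and Sarlette, A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

Hajiaghayi, M. T., Kleinberg, R. and Leighton, T. (2006). Improved lower and upper bounds for universal TSP in planar metrics. *Proc. SODA*.

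Kislyakov, S. V. (1975). Sobolev imbedding operators and the nonisomorphism of certain Banach spaces. *Funct. Anal. Appl.* 9.

Kravaris, C. (2024). Lower bounds for the universal TSP on the plane. arXiv:2412.16448.

Le Bras, F., Hamel, T., Mahony, R. and Samson, C. (2017). Observers for position estimation using bearing and biased velocity information. In *Sensing and Control for Autonomous Vehicles*, Springer.

Lenzen, C., Locher, T. and Wattenhofer, R. (2010). Tight bounds for clock synchronization. *J. ACM* 57.

Lin, F. (2016). Performance of leader-follower multi-agent systems in directed networks. arXiv:1606.02269.

Loría, A. and Panteley, E. (2002). Uniform exponential stability of linear time-varying systems: revisited. *Systems Control Lett.* 47.

Naor, A. and Schechtman, G. (2007). Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37.

Narasimhan, G. and Smid, M. (2007). *Geometric Spanner Networks*. Cambridge University Press.

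Seiler, P., Pant, A. and Hedrick, K. (2004). Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control* 49.

Tang, Z., Cunha, R., Hamel, T. and Silvestre, C. (2020). Bearing-only formation control under persistence of excitation. arXiv:2009.00209.

Tang, Z., Cunha, R., Hamel, T. and Silvestre, C. (2021). Formation control of a leader-follower structure in three dimensional space using bearing measurements. arXiv:2110.08054.

Tegling, E., Middleton, R. H. and Seron, M. M. (2019). Scalability and fragility in bounded-degree consensus networks. arXiv:1907.02717.

Trinh, M. H., Zhao, S., Sun, Z., Zelazo, D., Anderson, B. D. O. and Ahn, H.-S. (2019). Bearing-based formation control of a group of agents with leader-first follower structure. *IEEE Trans. Automat. Control* 64.

Yserentant, H. (1986). On the multi-level splitting of finite element spaces. *Numer. Math.* 49.

Zhao, S. and Zelazo, D. (2016). Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Trans. Automat. Control* 61.

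## A Technical lemmas

**Lemma 2.** *Let the pattern fill a disk of diameter $m$, with the agents numbered arbitrarily. Let $0<\beta\le1/24$ and $\ell_k=(m/16)(\beta/2)^{k-1}$, and suppose that $\beta\ell_k\ge1$ for $1\le k\le N$. Then some line carries, for each $k\le N$, a family of disjoint gaps of scale $\ell_k$ inside the disk, such that (5) holds.*

**Proof.** We consider lines in the plane of the disk. The *inner disk* is the concentric disk of radius $m/4$. Fix $\ell=\ell_k$, and call agent $i$ *close* to a line if $r_i\le\beta\ell$.

A point of a line, with coordinate $s$, is *marked* if it lies in the inner disk and there are agents $a,b$, possibly equal, such that:

- $r_a,r_b\le3\beta\ell$, $\ s_a\in[s-4\ell,s+\ell]$ and $s_b\in[s-\ell,s+4\ell]$;
- every close agent $i$ with $|s_i-s|\le2\ell$ has $i\ge\max(a,b)$.

*Every point of the inner disk is marked for an arc of directions of length at least $\beta/8$.* Take the point as the origin of $s$. For the line through it at angle $\varphi$, consider the cylinder
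$$Z_\varphi=\{|s|\le3\ell,\ r\le2\beta\ell\}.$$
It contains an agent, because $\beta\ell\ge1$. Its *first agent* is the one with the smallest index.

Let $\varphi$ go from $0$ to $\pi$ in equal steps, of size between $\beta/8$ and $\beta/4$. The cylinders $Z_0$ and $Z_\pi$ coincide, with $s$ reversed. Hence there are two consecutive angles such that the first agent $a$ at one has $s\le0$, and the first agent $b$ at the other has $s\ge0$.

Turning the line by at most $\beta/4$ changes $s$ and $r$ by at most $\beta\ell$ at all points within $4\ell$ of the origin. For every intermediate angle, the agents $a,b$ therefore satisfy the first condition. Also, the cylinder $\{|s|\le2\ell,\ r\le\beta\ell\}$ is contained in both larger cylinders, which gives the second condition.

*Two marked points $s<s'$ with $s'-s\ge9\ell$ produce a gap inside $[s-4\ell,s'+4\ell]$.* Take the agent $a$ belonging to $s$ and the agent $b$ belonging to $s'$. Close agents that project into $(s+\ell,s+2\ell)$ have index greater than $a$. Those that project into $(s'-2\ell,s'-\ell)$ have index greater than $b$. One of these two intervals therefore contains the projection of no close agent of index at most $\max(a,b)$.

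Among $a$, $b$ and the close agents of index at most $\max(a,b)$, choose on each side of that interval the one whose projection is nearest to it. These two agents satisfy properties 1 and 2 of Definition 3, and their projections are at least $\ell$ apart.

If the projections are more than $2\ell$ apart, some close agent projects strictly between them, because the midpoint lies in the disk. Split the interval at the first such agent and keep the longer part. Properties 1 and 2 persist, and the length stays above $\ell$. After finitely many splits we obtain a gap.

*Averaging over lines.* Let $M_k(\mathcal L)$ be the measure of the set of points of $\mathcal L$ marked at scale $\ell_k$. Parametrize the lines that meet the inner disk by their angle in $[0,\pi)$ and their offset in $[-m/4,m/4]$. By Fubini's theorem, the mean of $M_k$ is at least
$$\frac{(\beta/8)(\pi m^2/16)}{\pi m/2}=\frac{\beta m}{64}.$$
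Choose a line with $\sum_kM_k\ge N\beta m/64$.

For each $k$, take a maximal $9\ell_k$-separated set of marked points on this line. It has at least $M_k/(18\ell_k)$ elements. Group consecutive elements in pairs. The pairs produce disjoint gaps whose scales sum to at least $M_k/36-\ell_k/2$. Summing over $k$ gives (5). ∎

The next estimate is standard (compare Loría and Panteley, 2002). It is included to display the dependence on the gain.

**Lemma 3.** *Let $g$ be $\mu$-PE, $0<\gamma\le1$ and $\dot\xi=-\gamma\pi_g\xi+w$. Then*
$$\|\xi(t)\|\le2e^{-\gamma\mu t/4}\|\xi(0)\|+2\int_0^te^{-\gamma\mu(t-s)/4}\|w(s)\|\,ds.$$

**Proof.** Let $w=0$ and $S=\int_t^{t+1}\|\pi_g\xi\|^2ds$. Then $\|\xi\|$ is nonincreasing, and $\|\xi(t+1)\|^2=\|\xi(t)\|^2-2\gamma S$. On $[t,t+1]$ we have $\|\xi(s)-\xi(t)\|\le\gamma\sqrt S$. The PE condition and the triangle inequality in $L^2$ give $\sqrt\mu\,\|\xi(t)\|\le2\sqrt S$.

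Hence $\|\xi(t+1)\|\le e^{-\gamma\mu/4}\|\xi(t)\|$, and the transition matrix from time $s$ to time $t$ has norm at most $2e^{-\gamma\mu(t-s)/4}$. Variation of constants completes the proof. ∎

**Lemma 4.** *On a reciprocal graph, let real numbers $x_i(k)$ satisfy*
$$x_i(k+1)=x_i(k)-\tfrac18Q(s_i(k)),\qquad\Big|s_i(k)-\max_{j\in\mathcal N_i}\frac{x_i(k)-x_j(k)}{d_{ij}}\Big|\le\eta.$$
*Put $G(k)=\max_{(i,j)\in\mathcal E}|x_i(k)-x_j(k)|/d_{ij}$. For as long as the recursion holds,*
$$G(k)\le\max\big(2G(0),96\eta\big),\qquad\text{and}\qquad G(k)\le\max\big(\tfrac56G(0),40\eta\big)\ \text{ if }k\ge103L.$$

**Proof.** The case $G(0)=\eta=0$ is trivial. Otherwise, let $P$ be the smallest integer power of two with $G(0)\le3P$ and $\eta\le P/16$. Then $P<\max(\frac23G(0),32\eta)$. It suffices to show that $G\le3P$ always, and that $G\le\frac54P$ from time $103L$ on.

Since $Q(2s)=2Q(s)$, we may assume $P=1$. A superscript $+$ denotes the next time step.

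*Invariance.* While $G\le3$, we have $s_i<4$. Each step then either equals $1/4$, in which case we call it *fast*, or is at most $1/8$. If $x_i-x_j\ge\frac{33}{16}d_{ij}$ on an edge, then $i$ is fast and the difference does not increase. Otherwise $x_i^+-x_j^+\le\frac{33}{16}d_{ij}+\frac14\le3d_{ij}$. Thus $G\le3$ for all time.

*A slow majorant.* Define $\bar x_i(0)=\max_jx_j(0)$ and $\bar x_i^+=\max(x_i^+,\bar x_i-\frac18)$. We claim that on every edge
$$\bar x_i\le\bar x_j+\tfrac54d_{ij}.\tag{21}$$
This holds initially. Assuming it at one time, we get $\bar x_i-\frac18\le\bar x_j^++\frac54d_{ij}$, so it remains to bound $x_i^+$. If $x_i-x_j\ge\frac{17}{16}d_{ij}$, then $s_i\ge1$ and $x_i^+\le\bar x_i-\frac18$. Otherwise
$$x_i^+\le\bar x_j+\tfrac{17}{16}d_{ij}\le\bar x_j^++\tfrac18+\tfrac{17}{16}d_{ij}\le\bar x_j^++\tfrac54d_{ij}.$$
This proves (21).

*The majorant meets $x$.* Put $F_i=\bar x_i-x_i\ge0$ and $\mathcal A=\{i:F_i>0\}$. When $\mathcal A$ is nonempty, put $W=\max_{i\in\mathcal A}(\bar x_i+3F_i)$.

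Let $i\in\mathcal A^+$, so that $\bar x_i^+=\bar x_i-\frac18$. If $i$ is not fast, then $F_i^+\le F_i$. Hence $i\in\mathcal A$ and $\bar x_i^++3F_i^+\le W-\frac18$.

If $i$ is fast, then $F_i^+=F_i+\frac18$, and some neighbor $j$ has $x_i-x_j\ge\frac{31}{16}d_{ij}$. By (21), $F_j\ge F_i+\frac{11}{16}d_{ij}$. Hence $j\in\mathcal A$, and
$$\bar x_i^++3F_i^+\le\bar x_j+\tfrac54d_{ij}-\tfrac18+3\big(F_j-\tfrac{11}{16}d_{ij}+\tfrac18\big)\le W-\tfrac18.$$

Therefore, if $\mathcal A(k)$ is nonempty, so are all the earlier sets. The initial values differ by at most $3L$, so
$$W(k)\le W(0)-k/8\le\min_ix_i(0)+12L-k/8.$$
On the other hand, the step of agent $i$ is at most $\frac18(x_i-\min_jx_j+\frac1{16})$, because all $d_{ij}\ge1$. The minimum thus falls by at most $1/128$ per step, and $W(k)\ge\min_ix_i(0)-k/128$.

The two bounds force $k<103L$. For $k\ge103L$ we therefore have $x=\bar x$, and (21) gives $G\le5/4$. ∎
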